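# EXACT DOUBLY SPARSE TRANSFORM LEARNING BY CONVEX PROGRAMMING: A SHARP THRESHOLD AND ITS OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Signals that are roughly sparse under an analytical transform can become much sparser after a learnt correction. Ravishankar and Bresler proposed a convex program for learning a correction of the form identity plus skew-symmetric. They showed how to reach its global optimum, but not whether that optimum is the transform underlying the data. We answer this question for Bernoulli–Gaussian codes of every density $\theta<1$. Let $\rho$ be the correlation between an analytical coefficient and the matching true coefficient. When the other correlations are small, the noiseless form of the program is exact for $\rho^2>\theta/(1-\theta+\theta^2)$ and fails below this value, whatever the condition number of the transform. In dimension $n$, the optimal number $O(n+\theta^{-1}\log n)$ of signals suffices. For a bounded correction with $k$ nonzeros per row and fixed $\theta$, only $O(k\log n)$ signals are needed. We also show that little is lost to convexity. For orthonormal transforms and $n^{-1/2}\le\rho^2\ll\theta$, low-degree polynomial estimators need $n\theta^2/\rho^4$ signals up to logarithmic factors, and this many suffice in polynomial time. Up to such factors, the convex program therefore succeeds wherever low-degree methods can learn from near-linearly many signals.

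***Index Terms*—** Sparse representations, Convex learning, Phase transitions, Low-degree lower bounds

## 1. INTRODUCTION

Many signal processing methods rely on a representation in which most coefficients vanish. In the *transform model*, the representation of $y\in\mathbb R^n$ is $Wy$, and the square matrix $W$ may be learnt from training signals [1]. A *doubly sparse* transform has the form $W=B\Phi$, with $\Phi$ a fixed analytical transform and $B$ sparse [2]. The idea originated in the synthesis model [3].

Transform learning is usually posed as a non-convex problem. Having observed that the learnt $B$ has a positive diagonal and a nearly skew-symmetric off-diagonal part, Ravishankar and Bresler [4] obtained a convex formulation by building in this structure. Their guarantee concerns the value of the objective. It leaves open whether the minimizer is the correct transform, how many signals this takes, and whether a non-convex method could do much better.

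Recovery guarantees exist for other methods. Below, $\theta$ is the fraction of nonzero coefficients. Alternating minimization recovers a unitary transform from a small neighborhood [5]. Linear programs whose constraints are drawn from the data recover a square dictionary when $\theta=O(n^{-1/2})$ [6], from $O(n\log n)$ signals [7, 8]. Constant densities are reached in [9] with polynomially many signals. A linear program finishes that algorithm once the correlation with a true row exceeds $249/250$. In independent component analysis without side information, the computational threshold is about $n^2$ samples [10]. For doubly sparse dictionaries with $k$-sparse atoms, the guarantee of [11] needs no initial approximation but uses about $nk$ signals.

Three earlier ideas are closest to our analysis of the convex program. Qu, Sun and Wright [12] showed that a linear program finds one sparse vector planted in a Gaussian subspace from a correlation of order $\sqrt\theta$. Sun and Donoho [13] derived a large-sample phase transition for a similar program in blind deconvolution. Gribonval and Schnass [14] and Wu and Yu [15] characterized local minima of $\ell_1$ dictionary learning, and the norm $\|\cdot\|_\theta$ used below appears in [13, 15]. The convex programs in [12, 13] have a single unknown vector. The program of [4] couples all rows, and we find that this coupling can enlarge the recoverable set without bound.

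In this work, we locate the recovery threshold of the program of [4] and prove exact recovery at the optimal sample size. We show that double sparsity makes the sample size logarithmic in the dimension. We then determine, within the low-degree framework [16], how the sample size of efficient learning depends on the quality of the analytical transform. To our knowledge these results are new.

## 2. TRANSFORM LEARNING

### 2.1. Problem Formulations

We write $M_i$ for row $i$ of a matrix, $\|M\|$ for its spectral norm, and $\|M\|_1$ for the sum of its absolute entries. The letters $c,C,C_1$ denote positive absolute constants, and $n\ge2$.

The training matrix $Y\in\mathbb R^{n\times N}$ satisfies $WY=X$. The entries of $X$ are independent. Each is standard Gaussian with probability $\theta\in(0,1)$, and zero otherwise. Let $W=B\Phi$, where $\Phi$ is orthonormal and $B$ is invertible with positive diagonal. Put
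$$Z=\Phi Y,\qquad G=B^{-1},\qquad A^*=\operatorname{diag}(B)^{-1}B-I .$$
Then $Z=GX$, and $(I+A^*)\Phi$ equals $W$ up to the scale of its rows. The formulation of [4] is
$$\text{(P1)}\quad\min_{A,X'}\ \|(I+A)Z-X'\|_F^2+\frac\eta4\|A+A^T\|_F^2+\mu_0\|A\|_1+\xi\|X'\|_1\quad\text{s.t. } A_{ii}=0\ \ \forall i .$$

For noiseless data, the relevant regime is $\xi\downarrow0$. Set $\mu_0=N\xi\mu$, eliminate $X'$, and divide by $N\xi$. As $\xi\downarrow0$, the cost increases pointwise to that of the linear program
$$\text{(L1)}\quad\min_{A\in\mathcal A}\ F(A)=\sum_i\lambda_i\Big(\frac1N\|Z_i+A_iZ\|_1+\mu\|A_i\|_1\Big)$$
with all $\lambda_i=1$. If $\eta>0$, then $\mathcal A$ is the space $\mathcal A_s$ of skew-symmetric matrices. If $\eta=0$, it is the space $\mathcal A_0$ of matrices with zero diagonal. By monotone convergence and convexity, the minimizers of (P1) tend to the minimizer of (L1) whenever the latter is unique. We also allow unequal weights $\lambda_i>0$.

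We study two classes of transforms.

- **Skew class.** Here $B=I+A^*$ with $A^*$ skew-symmetric of any norm, and we take $\mathcal A=\mathcal A_s$. This is the model of [4].
- **Orthonormal class.** Here $B^TB=I$, and we take $\mathcal A=\mathcal A_0$.

The quality of $\Phi$ is measured by the correlations $r_{ij}=G_{ij}/\|G_i\|_2$ between the analytical coefficient $Z_{it}$ and the true coefficient $X_{jt}$. Define
$$\rho_i=r_{ii},\qquad\nu_i=\max_{j\ne i}|r_{ij}|,\qquad\tau_i=\frac{\sqrt{\theta(1-\rho_i^2)+(1-\theta)\nu_i^2}}{\rho_i}.\tag{1}$$
In both classes $\rho_i>0$.

Fix a margin $\epsilon\in(0,1)$. We call the weights *admissible* if the ratios $\lambda_i/\operatorname{Var}(Z_{it})$ all lie within a factor $1\pm\epsilon/16$ of a common constant. Equal weights are admissible in the orthonormal class, and in the skew class when the $\rho_i$ are nearly equal. On the success events of Theorems 1(a) and 2 below, the observed energies $\lambda_i=\|Z_i\|_2^2$ are always admissible.

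### 2.2. Guarantees and Properties

**The recovery threshold.** Our first result says when the convex program finds the true transform.

**Theorem 1.** *Let $B$ belong to either class. Each of the following holds with probability at least $1-n^{-2}$.*

*(a) Suppose $\tau_i\le1-\theta-\epsilon$ for all $i$, and $N\ge C\epsilon^{-2}(n+\theta^{-1}\log n)$. Then $A^*$ is the unique minimizer of (L1) with $\mu=0$, for all admissible weights.*

*(b) Suppose $\sqrt{\theta(1-\rho_i^2)}/\rho_i\ge1-\theta+\epsilon$ for all $i$, and $N\ge C\epsilon^{-2}\theta^{-1}\log n$. Then $A^*$ does not minimize (L1) for any weights or any $\mu\ge0$.*

*(c) Suppose $B$ is in the skew class, some column of $A^*$ has Euclidean norm at least $(1-\theta+\epsilon)/\sqrt\theta$, and $N$ is as in (b). If $\mathcal A_s$ is replaced by $\mathcal A_0$, then $A^*$ does not minimize (L1) with $\mu=0$.*

When the $\nu_i$ are negligible, conditions (a) and (b) meet at
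$$\rho_*^2=\frac{\theta}{1-\theta+\theta^2}.\tag{2}$$
This gives a sharp phase transition for corrections in general position, with an arbitrary spectrum.

**Corollary 1.** *Fix $\theta$ and $\gamma>0$. Let $B=I+OA_0O^T$, where $A_0$ is any skew-symmetric matrix and $O$ is a uniformly random orthonormal matrix independent of $X$. Put $\bar\rho^2=n^{-1}\operatorname{tr}(I+A_0^TA_0)^{-1}$. Use equal weights, $\mu=0$, and $N\ge C_{\theta,\gamma}\,n$. As $n\to\infty$, the probability that (L1) recovers $A^*$ tends to one if $\bar\rho^2\ge\rho_*^2+\gamma$, and to zero if $\bar\rho^2\le\rho_*^2-\gamma$.*

The experiments in [4] use $\theta=24/144$, for which $\rho_*^2=6/31$. At that density, an analytical coefficient needs to explain only a fifth of the variance of the true one.

The same density illustrates the benefit of skew-symmetry. Let half the singular values of $A_0$ equal $t$, and let the rest vanish. Then $\bar\rho^2\ge1/2$, so recovery is exact for every $t$, although $B$ has condition number $\sqrt{1+t^2}$. Without the skew constraint, part (c) shows failure for every $t\ge3$.

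The sample size in (a) has the optimal order. If $\operatorname{rank}X\le n-2$, some nonzero skew-symmetric $\Delta$ satisfies $\Delta Z=0$. For small such $\Delta$, either $B+\Delta$ or $Be^{\Delta}$ is another member of the class that gives the same codes. This happens whenever $N\le n-2$. It also happens with high probability if $\theta\le1/2$ and $N\le\frac14\theta^{-1}\log n$, because two rows of $X$ then vanish.

**Doubly sparse recovery.** The penalty on $A$ permits learning from far fewer signals than dimensions, under the same condition on the correlations.

**Theorem 2.** *Let $B$ belong to either class, with $\tau_i\le1-\theta-\epsilon$ for all $i$. Suppose each row of $A^*$ has at most $k$ nonzero entries, at unknown locations. Let $L=\max_i\|B_i\|_1$, and suppose*
$$N\ge C\epsilon^{-2}\|B\|^2\,(k+L^2/\theta)\log n,\qquad\mu=C_1\sqrt{\theta\log n/N}.$$
*With probability at least $1-n^{-2}$, $A^*$ is the unique minimizer of (L1) for all admissible weights.*

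Since $L^2\le(k+1)\|B\|^2$, the sample size is $O(k\log n)$ for fixed $\theta$, $\epsilon$ and $\|B\|$. The rank argument, applied to a diagonal block of size $k+1$, shows that $k$ signals are necessary. Both recovery results are stable under noise.

**Corollary 2.** *Let $K=\|B\|^2/\min_iB_{ii}$. On the success event of Theorem 1(a) or Theorem 2, keep $\mu$ and the admissible weights, and replace $Z$ by $Z+R$. Here $R$ is any matrix with $\|R\|\le\sigma\sqrt N$, where $\sigma\le\epsilon\theta/(8K)$. Then every minimizer $\hat A$ satisfies*
$$\sum_i\lambda_i\|\hat A_i-A_i^*\|_2\le\frac{16K^2\sigma}{\epsilon\theta}\sum_i\lambda_i .$$

**Optimality of the threshold.** We next ask whether another efficient method could work with a much poorer analytical transform. Let $W$ be uniformly distributed on the orthonormal matrices. The learner receives
$$Y=W^TX,\qquad\Phi=\rho W+\sqrt{(1-\rho^2)/n}\ \Xi,\qquad n^{-1/4}\le\rho<1,\tag{3}$$
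where $\Xi$ is an independent standard Gaussian matrix. Each row of $\Phi$ has correlation close to $\rho$ with the matching row of $W$.

This $\Phi$ is not orthonormal, so we use the convex program in its row form,
$$\text{(L2)}\quad\min_v\ \|v^TY\|_1\quad\text{s.t. }\langle v,\phi\rangle=1 .$$
For orthonormal $\Phi$, the problems (L2) with $\phi=\Phi_1,\dots,\Phi_n$ are together equivalent to (L1) with $\mathcal A=\mathcal A_0$ and $\mu=0$.

**Theorem 3.** *In model (3), let $D\ge2$ be an integer and suppose*
$$n\le N\le\frac{c}{D^{30}}\cdot\frac{n\theta^2}{\rho^4}.\tag{4}$$
*Every estimator $f(Y,\Phi)\in\mathbb R^n$ whose coordinates are polynomials of degree less than $D$ satisfies*
$$\mathbb E\langle f,W_1\rangle\le40D^5\rho\,\big(\mathbb E\|f\|_2^2\big)^{1/2}.$$
*In particular, $\mathbb E\|f-W_1\|_2^2\ge1-D^{-5}$.*

Simply returning $\Phi_1$ achieves correlation $\rho$. Under (4), the training data thus give little help to any low-degree estimator. The next theorem attains this bound on $N$.

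**Theorem 4.** *In model (3), with $\theta\le1/2$ known, the following hold with probability tending to one as $n\to\infty$.*

*(a) If $\rho^2\ge4\theta$ and $N\ge C(n+\theta^{-1}\log n)$, then (L2) with $\phi=\Phi_i$ returns a multiple of $W_i$, for every $i$.*

*(b) If $\rho^2\le4\theta$ and $N\ge Cn\theta^2\rho^{-4}\log^5n$, then one eigenvector computation per row, followed by (L2), recovers every row of $W$ up to scale.*

Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms [16]. Against this class, Theorems 3 and 4 identify the sample size as
$$n\cdot\max\{1,\ \theta/\rho^2\}^2$$
up to logarithmic factors, for $\theta\ge1/n$. It stops being near-linear at $\rho^2\approx\theta$, which is also where the convex program stops being exact. Theorem 3 is unconditional for polynomial estimators. For general polynomial-time algorithms it is evidence rather than proof.

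## 3. PROOFS

### 3.1. Preliminary Lemmas

Let $x_t$ be column $t$ of $X$, and let $c_0=\sqrt{2/\pi}$. Let $\Omega\subset\{1,\dots,n\}$ contain each index independently with probability $\theta$. Define the norms
$$\|u\|_\theta=\mathbb E\|u_\Omega\|_2,\qquad\omega(h)=\sqrt{\theta\|h\|_2^2+(1-\theta)\|h\|_\infty^2}.$$
Then $\mathbb E|\langle u,x_t\rangle|=c_0\|u\|_\theta$. Jensen's inequality gives $\theta\|u\|_2\le\|u\|_\theta\le\sqrt\theta\|u\|_2$. Also $\omega(h)\le\|h\|_2$, and $\tau_i=\omega\big((r_{ij}/\rho_i)_{j\ne i}\big)$.

**Lemma 1.** *For all $h$ and $u$, we have $\theta|\langle h,u\rangle|\le\omega(h)\|u\|_\theta$.*

*Proof.* Assume $h\ne0$. For $h_j\ne0$, let $p_j=\mathbb E[1_{j\in\Omega}/\|h_\Omega\|_2]$, where the ratio is zero if $j\notin\Omega$. Conditioning on $j\in\Omega$ and applying Jensen's inequality gives
$$p_j\ge\frac{\theta}{\sqrt{\theta\|h\|_2^2+(1-\theta)h_j^2}}\ge\frac{\theta}{\omega(h)}.$$
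Define a random vector $v$ by $v_j=\dfrac{\theta}{\omega(h)p_j}\dfrac{h_j}{\|h_\Omega\|_2}$ if $j\in\Omega$ and $h_j\ne0$, and $v_j=0$ otherwise. It is supported on $\Omega$, has Euclidean norm at most one, and has mean $\theta h/\omega(h)$. Hence $\|u\|_\theta\ge|\mathbb E\langle u,v\rangle|=\theta|\langle h,u\rangle|/\omega(h)$. ∎

Put $\psi_{it}(a)=\operatorname{sign}(X_{it})\,a$ if $X_{it}\ne0$, and $\psi_{it}(a)=|a|$ otherwise. For vectors $u$ whose $i$th coordinate is zero, define
$$m_i=\frac1N\|X_i\|_1,\qquad\Psi_i(u)=\frac1N\sum_t\psi_{it}(\langle u,x_t\rangle).$$
Their means are $c_0\theta$ and $c_0(1-\theta)\|u\|_\theta$. For $b>0$ and real $a$, convexity of the absolute value gives
$$\frac1N\|(b+a)X_i+u^TX\|_1-\frac1N\|bX_i\|_1\ \ge\ a\,m_i+\Psi_i(u).\tag{5}$$
Equality holds when $(a,u)$ is small enough.

For a unit vector $v$ and $q\ge2$, we have $\mathbb E|\langle v,x_t\rangle|^q\le\theta\,\mathbb E|g|^q$ with $g$ standard Gaussian. Indeed, given the support of $x_t$, the variable $\langle v,x_t\rangle$ is Gaussian, with a variance that is at most one and has mean $\theta$. Bernstein's inequality therefore gives the following fact.

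**Fact 1.** *Let $N\ge C\epsilon^{-2}\theta^{-1}\log n$, and fix a unit vector $v$. Each of $m_i$, $N^{-1}\|v^TX\|_2^2$ and, if $v_i=0$, $\Psi_i(v)$ is within $c_0\epsilon\theta/16$ of its mean, except with probability $n^{-5}$.*

Taking $v=G_i/\|G_i\|_2$ shows that the observed energies are admissible weights. We also need uniform bounds on
$$\operatorname{dev}_i(u)=\big|\Psi_i(u)-c_0(1-\theta)\|u\|_\theta\big|.$$
As in [7], we obtain them from the contraction principle.

**Lemma 2.** *Let $\theta N\ge\log n$ and fix $i$. Each of the following fails with probability at most $n^{-5}$.*

*(i) For all $u$ with zero $i$th coordinate, $\operatorname{dev}_i(u)\le C\sqrt{(n+\theta^{-1}\log n)/N}\ \|u\|_\theta$.*

*(ii) Suppose the rows of $G$ have norm at most one. For every row vector $\delta$, the vector $u$ obtained from $\delta G$ by zeroing coordinate $i$ satisfies $\operatorname{dev}_i(u)\le C_1\sqrt{\theta\log n/N}\ \|\delta\|_1$.*

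*Proof.* Let $q=5\log n$, and let $S=\sum_t\varepsilon_tx_t$ with independent random signs $\varepsilon_t$. Each $\psi_{it}$ is 1-Lipschitz and vanishes at zero. Symmetrization, followed by the contraction principle [17, Theorem 4.12] conditionally on $X$, gives for every bounded set $U$
$$\Big\|\sup_{u\in U}\operatorname{dev}_i(u)\Big\|_{L^q}\le\frac4N\Big\|\sup_{u\in U}|\langle u,S\rangle|\Big\|_{L^q}.\tag{6}$$

Let $N_j$ count the nonzeros of $X_j$. Given these counts, the $S_j$ are independent centered Gaussians with variances $N_j$. A Chernoff bound gives $\|\max_jN_j\|_{L^q}\le C\theta N$. Consequently $\|S\|_2$ has $L^q$ norm at most $C\sqrt{\theta Nn}$. For any $n$ fixed vectors $v_l$ of norm at most one, $\max_l|\langle v_l,S\rangle|$ has $L^q$ norm at most $C\sqrt{\theta N\log n}$.

For (i), take $U$ to be the unit ball of $\|\cdot\|_\theta$ among vectors with zero $i$th coordinate. By Lemma 1, the supremum on the right of (6) is at most $\|S\|_2/\sqrt\theta+\|S\|_\infty/\theta$. For (ii), take the image of the $\ell_1$ ball under $\delta\mapsto u$. The supremum is then $\max_l|\sum_{j\ne i}G_{lj}S_j|$. Finally, a nonnegative variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=n^{-5}$. ∎

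### 3.2. Exact Recovery and Failure

**Two identities.** Let $\Delta\in\mathcal A$ and $E=\Delta G$. Let $u_i$ be the row $E_i$ with its diagonal entry set to zero. Since $\Delta=EB$ has zero diagonal,
$$E_{ii}=-\sum_{j\ne i}\frac{B_{ji}}{B_{ii}}E_{ij}.\tag{7}$$
In particular, $\Delta=0$ if all $u_i$ vanish. In the orthonormal class, $G_{ij}=B_{ji}=r_{ij}$.

In the skew class, $G+G^T=G(B^T+B)G^T=2GG^T$. Therefore
$$G_{ii}=\|G_i\|_2^2=\rho_i^2,\qquad G_{ij}=\rho_ir_{ij}.\tag{8}$$
Moreover $G^TE=G^T\Delta G$ is skew-symmetric, so its diagonal vanishes. This gives a second identity,
$$E_{jj}=-\sum_{i\ne j}\frac{G_{ij}}{G_{jj}}E_{ij}.\tag{9}$$
It involves $G$ rather than $B$, which is why the norm of $A^*$ plays no role. In both classes, the rows of $G$ have norm at most one.

**Proof of Theorem 1(a).** Work on the events of Fact 1 for the $m_i$ and the observed energies, and of Lemma 2, for all $i$. The total failure probability is at most $4n^{-4}\le n^{-2}$.

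Use (7) in the orthonormal class and (9) in the skew class to write
$$\sum_i\lambda_im_iE_{ii}=-c_0\theta\sum_i\lambda_i\langle h_i,u_i\rangle .$$
Here $h_{ii}=0$, and for $j\ne i$ the entries in the two classes are, respectively,
$$h_{ij}=\frac{m_i}{c_0\theta}\cdot\frac{r_{ij}}{\rho_i},\qquad\qquad h_{ij}=\frac{\lambda_j/G_{jj}}{\lambda_i/G_{ii}}\cdot\frac{m_j}{c_0\theta}\cdot\frac{r_{ij}}{\rho_i}.$$
By admissibility, (8) and Fact 1, the factor multiplying $r_{ij}/\rho_i$ is positive and at most $(1+\epsilon/16)^2/(1-\epsilon/16)\le1+\epsilon/4$. Thus $\omega(h_i)\le1-\theta-3\epsilon/4$.

Row $i$ of $(I+A^*+\Delta)Z$ is $X_i/B_{ii}+E_iX$. Combining (5) with Lemma 1, and using $3c_0/4>1/2$, gives
$$F(A^*+\Delta)-F(A^*)\ge\sum_i\lambda_i\Big[\frac\epsilon2\|u_i\|_\theta-\operatorname{dev}_i(u_i)+\mu\big(\|A_i^*+\Delta_i\|_1-\|A_i^*\|_1\big)\Big].\tag{10}$$
For $\mu=0$, Lemma 2(i) now yields
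$$F(A^*+\Delta)-F(A^*)\ge\frac\epsilon4\sum_i\lambda_i\|u_i\|_\theta\qquad\text{for all }\Delta\in\mathcal A.\tag{11}$$
The right side is positive unless $\Delta=0$. ∎

**Proof of Theorem 2.** Since $L\ge1$ and $\|B\|\ge1$, Fact 1 and Lemma 2 still apply, and (10) holds. Let $J$ be the support of $A_i^*$. By Lemma 2(ii) and the triangle inequality, the last two terms in the bracket of (10) sum to at least $-2\mu\|(\Delta_i)_J\|_1$.

Let $s$ be the sign vector of $\Delta_i$ on $J$, extended by zeros. Then
$$\|(\Delta_i)_J\|_1=\langle u_i,Bs\rangle+E_{ii}(Bs)_i .$$
We have $\|Bs\|_\infty\le L$ and $\omega(Bs)\le\sqrt{\theta k}\,\|B\|+L$. The vector $(B_{ji}/B_{ii})_{j\ne i}$ has $\omega$-norm at most $\|B\|$. Indeed, that norm equals $\tau_i\le1$ in the orthonormal class, and $B_{ii}=1$ in the skew class. By (7) and Lemma 1,
$$\|(\Delta_i)_J\|_1\le\theta^{-1}\|B\|\big(\sqrt{\theta k}+2L\big)\|u_i\|_\theta .$$
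The assumption on $N$ makes $2\mu$ times this quantity at most $\frac\epsilon4\|u_i\|_\theta$. Hence (11) holds again. ∎

**Proof of Theorem 1(b) and (c).** Fix a unit vector $u$ with zero $i$th coordinate, and a number $b$ with $\sqrt\theta\,b\ge1-\theta+\epsilon$. Fact 1 and $\|u\|_\theta\le\sqrt\theta$ give, except with probability $2n^{-5}$,
$$-b\,m_i+\Psi_i(u)\le c_0\sqrt\theta\Big[-\Big(1-\frac\epsilon{16}\Big)(1-\theta+\epsilon)+1-\theta+\frac\epsilon{16}\Big]<0 .$$
By the equality case of (5), the data term of row $i$ strictly decreases when $E_i$ is a small positive multiple of $u-be_i$.

For (b), take $\Delta=-tA^*$ with small $t>0$. This does not increase the penalty, and $E=t(G-\operatorname{diag}(B)^{-1})$. In both classes, $E_i$ is a positive multiple of $\rho_ir_i-e_i$, where $r_i=(r_{ij})_j$. This is a positive multiple of $u-be_i$ for a fixed unit $u$ and $b=\sqrt{1-\rho_i^2}/\rho_i$. So every row improves.

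For (c), let $a$ be the large column, and let $i$ be its index. Take $E_i=t(a/\|a\|_2-\|a\|_2e_i)$, with all other rows of $E$ zero. Then $\Delta=EB$ has zero diagonal, and the bound above applies with $b=\|a\|_2$. ∎

**Proof of Corollary 1.** We have $G=O(I+A_0)^{-1}O^T$, $\|G\|\le1$, and $\operatorname{tr}G=\operatorname{tr}GG^T=n\bar\rho^2$. Concentration on the sphere gives $\max_{i,j}|G_{ij}-\bar\rho^2\,1_{i=j}|\le C\sqrt{\log n/n}$ with probability tending to one. For $i\ne j$, one conditions on row $i$ of $O$ first.

By (8), $\rho_i^2=\bar\rho^2+o(1)$ uniformly in $i$. Above the threshold, also $\nu_i=o(1)$, and equal weights are admissible. Apply Theorem 1(a) or 1(b), with $\epsilon$ depending only on $\theta$ and $\gamma$. ∎

**Proof of Corollary 2.** By (7), $\|E_i\|_2\le\|B\|\,\|u_i\|_2/B_{ii}$. Hence $\|\Delta_i\|_2\le K\|u_i\|_\theta/\theta$. The perturbation changes the data term of a row $v$ of $I+A$ by at most $\sigma\|v\|_2$, and the rows of $I+A^*$ have norm at most $K$. For $\Delta=\hat A-A^*$, optimality of $\hat A$ and (11) give
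$$\frac{\epsilon\theta}{4K}\sum_i\lambda_i\|\Delta_i\|_2\le\sigma\sum_i\lambda_i\big(2K+\|\Delta_i\|_2\big).$$
Rearranging proves the claim. ∎

### 3.3. The Lower Bound

We now prove Theorem 3. Averaging over $W$ turns an estimator into a rotation-invariant polynomial of independent variables. Invariance then prevents its expected derivatives from concentrating on one row. Orthogonal invariance is used for low-degree bounds in a different way in [18]. The cumulant expansion in Step 3 is a standard tool of random matrix theory [19].

For small enough $c$, condition (4) and $\rho\ge n^{-1/4}$ imply
$$D^{15}\sqrt{N/n}\ \rho^2/\theta\le\sqrt c,\qquad\rho\le1/2,\qquad n\ge2D+2.\tag{12}$$

**Step 1: an invariant polynomial.** Let $g\in\mathbb R^n$ be an independent standard Gaussian vector. Put $\beta=\rho\sqrt{n/(1-\rho^2)}\le2\rho\sqrt n$, and form the $n\times(N+n+1)$ matrix
$$T=\big[\,X/\sqrt\theta,\ \ \beta I+W\Xi^T,\ \ g\,\big].$$
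Its entries are independent with unit variance, and $T$ is independent of $W$. The three blocks of $W^TT$ are constant multiples of $Y$, $\Phi^T$ and $W^Tg$. Therefore
$$P(T)=\mathbb E\big[\langle f(Y,\Phi),W^Tg\rangle\,\big|\,T\big]$$
is a polynomial of degree at most $D$. It satisfies $P(OT)=P(T)$ for every orthonormal $O$. Write $\partial_{ju}$ for the derivative in $T_{ju}$, and $*$ for the index of the last column. Then
$$\mathbb EP^2\le\mathbb E\|f\|_2^2,\qquad\mathbb E\,\partial_{1*}P=\mathbb E\langle f,W_1\rangle.\tag{13}$$

**Step 2: a bound on expected derivatives.** Let $s$ be any entry of $T$, and let $p$ be a univariate polynomial of degree at most $D$. We claim that
$$\mathbb Ep'(s)^2\le D^2\,\mathbb Ep(s)^2.\tag{14}$$
For an entry of the first block, put $\tilde p(x)=p(x/\sqrt\theta)$, and let $\|\cdot\|_\gamma$ be the standard Gaussian $L^2$ norm. The Hermite expansion gives $\|\tilde p'\|_\gamma^2\le D\|\tilde p\|_\gamma^2$. It also gives $\tilde p'(0)^2\le D\|\tilde p'\|_\gamma^2$, because normalized Hermite polynomials have absolute value at most one at zero. Thus
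$$\mathbb Ep'(s)^2=\theta\big[(1-\theta)\tilde p'(0)^2+\theta\|\tilde p'\|_\gamma^2\big]\le D^2\theta\|\tilde p\|_\gamma^2\le D^2\,\mathbb Ep(s)^2 .$$
The other entries are covered by the case $\theta=1$, after a shift.

Apply (14) repeatedly to $p-\mathbb Ep$. Since $e^{1/2}-1<1$, we obtain
$$\sum_{k\ge0}\frac{(\mathbb Ep^{(k)})^2}{(2D^2)^k\,k!}\le(\mathbb Ep)^2+\operatorname{Var}p=\mathbb Ep^2 .$$
This says that a certain linear map between Hilbert spaces is a contraction. Tensor products of contractions are contractions. Summing over multi-indices $\alpha$ on the entries of $T$ therefore gives
$$\sum_\alpha\frac{(\mathbb E\,\partial^\alpha P)^2}{(2D^2)^{|\alpha|}\,\alpha!}\le\mathbb EP^2.\tag{15}$$

A *type* is a vector $d=(d_1,\dots,d_n)$ of nonnegative integers, and $|d|$ is its sum. Let $\Gamma_d$ be the array of numbers
$$\mathbb E\Big[\prod_j\prod_{a=1}^{d_j}\partial_{j\,t_{ja}}P\Big],$$
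indexed by all ordered choices of columns $t_{ja}$. Set $a_d=D^{-2|d|}\|\Gamma_d\|_F$, which is zero for $|d|>D$. A multi-index $\alpha$ with row sums $d$ occurs $\prod_jd_j!/\alpha!$ times in $\Gamma_d$. For $|d|\le D$ we have $\prod_jd_j!\le D^{|d|}$, and $2D^3\le D^4$. So (15) gives
$$\sum_da_d^2\le\mathbb EP^2.\tag{16}$$

**Step 3: a recursion.** Fix a type $d$ with $|d|\le D$, a row $l$ with $d_l\ge1$, and a row $j$ with $d_j=0$. Invariance under rotations of these two rows gives
$$\sum_u(T_{ju}\partial_{lu}-T_{lu}\partial_{ju})P=0 .$$
Write an entry of $\Gamma_d$ as $\mathbb E\,\partial_{lt}\partial'P$, where $\partial_{lt}$ is its first derivative in row $l$. Put $Q=\partial_{jt}\partial'P$. Applying $\partial_{jt}\partial'$ to the invariance identity and taking expectations gives
$$\mathbb E\,\partial_{lt}\partial'P=\sum_{a=2}^{d_l}\mathbb E\,\partial_{jt}\partial'_{[a]}P+\sum_u\mathbb E\big[T_{lu}\partial_{ju}Q-T_{ju}\partial_{lu}Q\big].\tag{17}$$
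Here $\partial'_{[a]}$ is $\partial'$ with the factor $\partial_{l\,t_{la}}$ replaced by $\partial_{j\,t_{la}}$.

For a variable $s$ with cumulants $\kappa_k$ and any polynomial $p$,
$$\mathbb E[s\,p(s)]=\sum_{k\ge1}\frac{\kappa_k}{(k-1)!}\,\mathbb Ep^{(k-1)}(s).$$
Apply this to the last sum in (17). The terms with $k=2$ cancel, because all variances are equal. The only nonzero means are $\mathbb ET_{i,N+i}=\beta$. Higher cumulants occur only in the first block, and only in even orders. The last sum in (17) is therefore
$$\beta\,\mathbb E\big[\partial_{j,N+l}Q-\partial_{l,N+j}Q\big]+\sum_{q\ge1}\frac{\kappa_{2q+2}}{(2q+1)!}\sum_{u\le N}\mathbb E\big[\partial_{lu}^{2q+1}\partial_{ju}Q-\partial_{ju}^{2q+1}\partial_{lu}Q\big].\tag{18}$$

The cumulant generating function in the first block is $\log\big(1+\theta(e^{z^2/(2\theta)}-1)\big)$. On the disc $|z|^2\le\theta/2$, it is analytic with modulus at most $\theta/2$. Cauchy's estimate gives
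$$\frac{|\kappa_{2q+2}|}{(2q+1)!}\le(2q+2)(2/\theta)^q\le(8/\theta)^q .$$

Now take Frobenius norms in (17) and (18) over the indices of $\Gamma_d$. In each term, distinct indices and distinct values of $u$ select distinct entries of one array $\Gamma_{d'}$. By Cauchy–Schwarz, the sums over $u\le N$ cost a factor $\sqrt N$. Hence
$$\begin{aligned}a_d\le{}&D\,a_{d-2e_l+2e_j}+\beta D^2\big(a_{d-e_l+2e_j}+a_{d+e_j}\big)\\&+\sqrt N\,D^4\sum_{q\ge1}(8D^4/\theta)^q\big(a_{d+2qe_l+2e_j}+a_{d+(2q+2)e_j}\big).\end{aligned}\tag{19}$$
The first term is absent when $d_l=1$.

**Step 4: solving the recursion.** Define the *excess* of a type by
$$\operatorname{ex}(d)=d_1+\sum_{j\ge2}\max(d_j-2,0).$$
Put $\zeta=40D^3\rho$, which is less than one by (12). Let $\tilde a_d=\zeta^{-\operatorname{ex}(d)}a_d$. Write $M$, $M_0$ and $M_+$ for the Euclidean norms of $(\tilde a_d)$ over all types, over types of excess zero, and over types of positive excess. All three are finite, and $M_0^2\le\mathbb EP^2$ by (16).

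For each type with $|d|\le D$ and positive excess, choose $l=1$ if $d_1\ge1$. Otherwise choose a row with $d_l\ge3$. Let $j$ range over the rows $j\ge2$ with $d_j=0$. There are at least $n-1-D\ge n/2$ of them. The five types on the right of (19) change the excess as follows.

| New type $d'$ | $\operatorname{ex}(d')-\operatorname{ex}(d)$ |
|---|---|
| $d-2e_l+2e_j$ | $-2$ or $-1$ |
| $d-e_l+2e_j$ | $-1$ |
| $d+e_j$ | $0$ |
| $d+2qe_l+2e_j$ | $2q$ |
| $d+(2q+2)e_j$ | $2q$ |

Fix a line of the table and a value of $q$. A type $d'$ with $|d'|\le D$ arises from at most $D^2$ pairs $(d,j)$. Indeed, $j$ lies in the support of $d'$, the row $l\ne j$ lies in that support or equals $1$, and $(d',l,j)$ determines $d$.

Multiply (19) by $\zeta^{-\operatorname{ex}(d)}$ and take Euclidean norms over all pairs $(d,j)$. This gives
$$\sqrt{n/2}\ M_+\le D\Big[\frac D{\zeta^2}+\frac{2\beta D^2}{\zeta}+2\sqrt N\,D^4\sum_{q\ge1}\Big(\frac{8D^4\zeta^2}{\theta}\Big)^q\Big]M .$$
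Divide by $\sqrt{n/2}$, and bound the three contributions to the coefficient of $M$.

- The first is at most $\sqrt2/1600$, because $\rho^2\sqrt n\ge1$.
- The second is at most $\sqrt2/10$, because $\beta\le2\rho\sqrt n$.
- By (12), the geometric series has ratio at most $1/2$. The third contribution is then at most $CD^{15}\sqrt{N/n}\,\rho^2/\theta\le1/4$.

So $M_+\le M/2$. Since $M^2=M_0^2+M_+^2$, it follows that $M_+\le M_0$. The type $e_1$ has excess one, and hence
$$|\mathbb E\,\partial_{1*}P|\le D^2a_{e_1}\le D^2\zeta M_+\le40D^5\rho\,(\mathbb EP^2)^{1/2}.$$
Together with (13), this proves the correlation bound. Completing the square gives $\mathbb E\|f-W_1\|_2^2\ge1-1600D^{10}\rho^2$, which is at least $1-D^{-5}$ by (12). ∎

### 3.4. The Matching Algorithm

We first record the single-row form of Theorem 1(a).

**Lemma 3.** *Let $W$ be orthonormal and $N\ge C(n+\theta^{-1}\log n)$. With probability at least $1-n^{-2}$, the following holds for all $i$ and all unit vectors $\phi$. If $r=W\phi$ has $r_i\ne0$ and $\omega\big((r_j/r_i)_{j\ne i}\big)\le1-\theta-1/8$, then $W_i/r_i$ is the unique minimizer of (L2).*

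*Proof.* A feasible $v$ has $Wv=(1/r_i+a)e_i+u$, where $u$ has zero $i$th coordinate and $a=-\langle r,u\rangle/r_i$. We may assume $r_i>0$. Apply (5), Lemma 1, Lemma 2(i), and Fact 1 for $m_i$, with $\epsilon=1/8$. As in (11), the cost of $v$ exceeds that of $W_i/r_i$ by at least $N\|u\|_\theta/32$. The events used do not depend on $\phi$. ∎

**Proof of Theorem 4.** Let $\phi=\Phi_i/\|\Phi_i\|_2$ and $r=W\phi$. Since $\rho\ge n^{-1/4}$, Gaussian tail bounds show that with probability tending to one, for all $i$,
$$r_i=(1+o(1))\rho,\qquad\max_{j\ne i}|r_j|=o(\rho).$$
Condition on such $W$ and $\Phi$. In case (a), $\theta\le1/4$ and $\omega\big((r_j/r_i)_{j\ne i}\big)\le1/2+o(1)$. Lemma 3 applies.

In case (b), we improve $\phi$ with a reweighted covariance matrix, a device used in [20, 21]. Let $y_t$ be column $t$ of $Y$. Using only $N'=\lceil Cn\theta^2\rho^{-4}\log^5n\rceil\le n^3$ signals, form
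$$H=\frac1{N'}\sum_{t\le N'}\Big(\frac{\langle\phi,y_t\rangle^2}{\theta}-1\Big)\frac{y_ty_t^T}{\theta}-2\phi\phi^T .$$
Expanding fourth moments gives $W(\mathbb EH)W^T=(3/\theta-3)\operatorname{diag}(r_j^2)$. Thus $W_i$ is the top eigenvector of $\mathbb EH$, with a gap of at least $\rho^2/\theta$.

Put $s=x_t/\sqrt\theta$ and $z=\langle r,s\rangle$. Given the support $\Omega$ of $s$, the variable $z$ is Gaussian with variance $\theta^{-1}\sum_{j\in\Omega}r_j^2$. This variance has mean one and is a sum of independent terms in $[0,5]$. Also $\theta n\ge\sqrt n/4$. Hence $z^2\le C\log^2n$ and $\|s\|_2^2\le Cn$, except with probability $n^{-20}$.

Restrict each summand $(z^2-1)ss^T$ to this event. By Cauchy–Schwarz, its mean changes by $O(n^{-7})$ in norm. The restricted summand has norm at most $Cn\log^2n$, and its expected square has norm at most $Cn\log^4n$. The matrix Bernstein inequality [22] gives, except with probability $n^{-3}$,
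$$\|H-\mathbb EH\|\le C\Big(\sqrt{\frac{n\log^5n}{N'}}+\frac{n\log^3n}{N'}+n^{-7}\Big)\le\frac{\rho^2}{100\,\theta},$$
provided the constant in $N'$ is large enough.

By the Davis–Kahan theorem, the top eigenvector $\hat\phi$ of $H$ makes an angle with $W_i$ whose sine is at most $1/50$. Lemma 3 therefore applies to $\hat\phi$. A union bound over $i$ completes the proof. ∎

## 4. CONCLUSIONS

The convex formulation of [4] recovers the underlying transform exactly once the analytical transform is correlated with it beyond the threshold (2) and the cross-correlations are small. It does so from the optimal number of signals, and from $O(k\log n)$ signals in the doubly sparse case. For orthonormal transforms, no low-degree method lowers this threshold by more than logarithmic factors at a comparable sample size.

The results assume Bernoulli–Gaussian codes. Theorem 1 leaves a gap when cross-correlations are large, or when different rows lie on different sides of the threshold. The lower bound concerns dense orthonormal transforms in model (3). Its analogues for the skew class and for sparse corrections remain open.
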